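# Slow Mixing of Independent Sets on the Triangular Torus Depends on the Side Length Modulo Three

Claude

*Autonomous unpublished manuscript*

## Abstract

The fault line argument for slow mixing of independent sets on the $n\times n$ triangular torus requires $n$ to be a multiple of three. We ask what happens otherwise, and find that the residue $r\in\{0,1,2\}$ of $n$ modulo three changes the exponential rate. For every sufficiently large fixed fugacity $\lambda$ and all large $n$, the local chain has mixing time $\lambda^{(2-r)n/3}e^{O(n\sqrt{\log\lambda})}$. When $r=2$, all energy barriers are $o(n)$. The chain is nevertheless exponentially slow in this case, because it is trapped by the entropy of a fault line.

## 1 Introduction

The hard-core model gives an independent set $I$ of a graph probability $\pi(I)$ proportional to $\lambda^{|I|}$. The usual way to sample from $\pi$ is the local Markov chain, which inserts or deletes one vertex at a time. On a lattice this chain is expected to be slow at large $\lambda$, since the densest packings are far apart and the configurations between them are sparse.

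Proofs of this type were given for even Cartesian tori by Borgs et al. [3]. Randall [10] organized the argument around topological obstructions, and Greenberg and Randall [6] extended it to the triangular lattice. There, an independent set either contains a cross in one of the three sublattices or has a *fault line*, a non-contractible cycle of empty faces. Fault lines are exponentially unlikely, and the chain must create one in order to change sublattice.

### 1.1 Tori that are not tripartite

The proof in [6] is carried out on a torus whose side is a multiple of three. For other side lengths the sublattices do not close up. No configuration has a cross, and every configuration has a fault line, so the set that served as the bottleneck is now the entire state space. A fault line changes the sublattice as it sweeps past, which suggests a question. *Does forcing a fault line make the chain faster, and by how much?*

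The closest quantitative result is due to Zocca [12]. For the Metropolis chain on a fixed tripartite torus with $2K$ rows of $3L$ vertices, he showed that the mixing time is $\lambda^{\min(K,2L)+1+o(1)}$ as $\lambda\to\infty$. He also observed that other dimensions change the energy landscape completely, and did not expect his results to extend easily to them. Gillman and Randall [5] proved slow mixing in a different setting with forced interfaces, namely Ising models with well-separated frustrated vertices.

### 1.2 Our results

Let $\tau$ be the mixing time of the local chain on the $n\times n$ rhomboidal torus, and let $r\in\{0,1,2\}$ be the residue of $n$ modulo three.

**Theorem 1.** *There are absolute constants $\lambda_0$ and $C$ such that, for every $\lambda\ge\lambda_0$ and all $n\ge n_0(\lambda)$,*
$$\lambda^{(2-r)n/3}\,e^{-Cn}\ \le\ \tau\ \le\ \lambda^{(2-r)n/3}\,e^{Cn\sqrt{\log\lambda}}.$$

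Thus, at large fugacity, enlarging the torus from side $3k$ to $3k+1$ speeds up the chain exponentially, and enlarging it to $3k+2$ does so again. In the last case the exponent of $\lambda$ vanishes, but the chain is still slow.

**Theorem 2.** *There are absolute constants $\lambda_0$ and $n_0$ such that $\tau\ge e^{n/200}$ whenever $\lambda\ge\lambda_0$, $n\ge n_0$ and $r=2$.*

The exponent in Theorem 1 has a combinatorial meaning. Let $\Gamma_n$ be the least integer such that any two independent sets $I,I'$ are joined by single-vertex moves through sets of size at least $\min(|I|,|I'|)-\Gamma_n$.

**Theorem 3.** *As $n\to\infty$, $\Gamma_n=(2-r)n/3+o(n)$.*

Here is the picture behind the proofs. An oriented wall between two sublattices is cheapest in three directions, $120^\circ$ apart, and twice as expensive in the opposite directions. When $r=1$, the forced wall can be a straight loop in any of the three cheap directions, and turning it is costly. When $r=2$, the cheap walls form a honeycomb instead, and every other arrangement of walls can be deformed into the honeycomb without raising its cost. However, a single wall running in an expensive direction behaves like a simple random walk. It needs a large deviation before it can touch itself and reconnect.

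The asymmetry between light and heavy walls is familiar in physics from Huse and Fisher [8], and deformations of honeycombs of walls from Villain [11]. Our Peierls map is the shift of [6], and our counts along strips and columns build on [12]. On a fixed state space, it is classical that the largest energy barrier governs mixing at low temperature [7]. We need the limits in the opposite order, with $\lambda$ fixed and $n\to\infty$.

Section 2 fixes notation, and Section 3 estimates the weight of a family of contours. Section 4 proves all the lower bounds. Sections 5 and 6 prove the upper bounds in Theorems 3 and 1, respectively. Section 7 lists open problems.

## 2 Preliminaries

Let $\omega=e^{2\pi i/3}$ and $\zeta=e^{\pi i/3}$. The triangular lattice is $T=\mathbb Z[\omega]\subset\mathbb C$, and the torus is $\Lambda_n=T/nT$. We often regard configurations on $\Lambda_n$ as periodic configurations on $T$.

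The *hexagon* of a vertex is the union of its six closed faces. A set is independent exactly when the hexagons of its members, called *particles*, have disjoint interiors. A face is *empty* if none of its vertices is occupied. The number of empty faces is
$$H(I)=2n^2-6|I|,$$
so $\pi(I)\propto t^{H(I)}$, where $t=\lambda^{-1/6}$. We assume throughout that $t$ is below a small absolute constant and that $n$ is large. The letter $C$ denotes absolute constants that may change from line to line.

The *column* of a point $z$ is $2\operatorname{Re}z$, and the column of a face is that of its vertical axis. The *color* of $z\in T$ is $c(z)=2\operatorname{Re}z \bmod 3$. Colors are invariant under multiplication by $\omega$. The hexagons of the vertices of color $b$ tile the plane, and we call them *$b$-tiles*. A *strip* is the region between two consecutive horizontal rows. It has one vertex and one face in every integer column.

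We use three elementary facts.

* **(F1)** A particle of a strip in column $k$ covers the faces of that strip in columns $k-1,k,k+1$. Hence, modulo three, the number of empty faces between two particles of a strip is the color of the right one minus the color of the left one.
* **(F2)** Hexagons that share an edge have the same color. Hence the color of the covering hexagon is constant along any planar path that avoids the empty faces.
* **(F3)** The segment between consecutive vertices of a column meets no empty face if both are occupied. If exactly one is occupied, the column has an empty face between them.

A *contour* is a connected component of the union of the empty faces. A *fault line* is a non-contractible closed curve in a contour, and a *bridge* is a non-contractible closed curve avoiding all contours. The *winding vector* of a closed curve is the element of $nT$ by which its lift advances.

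The local chain picks a uniform vertex. If no neighbor is occupied, it makes that vertex occupied with probability $\lambda/(1+\lambda)$ and vacant otherwise. The mixing time $\tau$ is the time needed to come within total variation distance $1/4$ of $\pi$ from every start.

We use two standard bounds [9, Chapters 7, 12, 13]. If $\pi(A)\le1/2$, and $\partial A$ is the set of states of $A$ from which one move can leave $A$, then
$$\tau\ge \pi(A)/(4\pi(\partial A)).\tag{1}$$
Let $\mathcal E(f)=\sum\min(\pi(I),\pi(I'))(f(I)-f(I'))^2$, summed over pairs that differ in one vertex. Then
$$\operatorname{Var}_\pi f\le \mathcal R\,\mathcal E(f)\ \text{ for all } f\quad\Longrightarrow\quad \tau\le Cn^4\mathcal R\log\lambda.\tag{2}$$

## 3 The Weight of a Family of Contours

At fixed $\lambda$, small contours appear throughout the torus. We first sum them out, with an error that depends on lengths rather than areas.

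**Lemma 1.** *Let $I$ be an independent set of $T$, let $X$ be a compact connected union of edges and faces, and let $W$ be a component of $\mathbb C\setminus X$. Suppose no empty face with interior in $W$ touches $X$. Then there is a color $b(W)$ such that the hexagons of $I$ meeting both $W$ and $X$ are exactly the $b(W)$-tiles meeting both.*

*Proof.* Since $X$ is connected, the points of $W$ within distance $1/10$ of $X$ form a connected collar. The collar avoids the empty faces, so it has a single color by (F2). Every hexagon that meets both $W$ and $X$ has interior points in the collar. $\square$

Partition $T$ into the triangles $\{z,z+1,z+\zeta\}$ with $c(z)=0$, and let $\rho$ send each vertex to the color-$0$ vertex of its triangle. The map $\rho$ is a translation on each color class, and it is injective on every independent set.

For a finite set $U$ of tiles of one color, let $\Xi(U)$ be the sum of $t^{\#\text{empty faces}}$ over all packings of hexagons in their union. This quantity is translation invariant and at least $1$. For disjoint sets of tiles of the same color, $\Xi(U\cup U')\ge\Xi(U)\Xi(U')$.

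**Lemma 2.** *Let $U$ be a finite set of $0$-tiles whose complement is connected. If $h\in U$ is adjacent to a tile outside $U$, then $\Xi(U)\le e^{Ct}\,\Xi(U\setminus\{h\})$.*

*Proof.* Extend each packing by the $0$-tiles outside $U$. The packings containing $h$ have total weight $\Xi(U\setminus\{h\})$. In any other packing, the face of $h$ along a fixed edge shared with an outside tile is empty. Let $K$ be its contour.

No hexagon of the packing has an interior point in $K$. By Lemma 1, the closure of each component $W$ of $\mathbb C\setminus K$ is therefore a union of $b(W)$-tiles. The unbounded component has color $0$. All these colors are determined by $K$, because a covered face with an edge on $K$ is covered from its opposite vertex.

Translate each $W$, with its contents, as $\rho$ translates color $b(W)$. The centers of the tiles of all the components form an independent set, so the translated regions do not overlap. Fill the rest of the plane with $0$-tiles. For fixed $K$, this is an injection into packings of $U$ with $|K|$ fewer empty faces.

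At most $C^m$ contours of $m$ faces contain a given face. So the packings missing $h$ have weight at most $\Xi(U)\sum_{m\ge1}(Ct)^m$. $\square$

A *grid* $S$ is a union of closed lattice lines of $\Lambda_n$ in the directions $1$ and $\zeta$, with at least one of each. It has $|S|$ vertices and cuts the torus into *cells*. Fix a closed fundamental rhombus $P$ bounded by lines of $S$.

Given $I$, let $X\subset P$ be the lift of $S$ together with all contours that meet $S$. Lemma 1 applies to each component $W$ of $P\setminus X$. Let $U(W)$ be the set of $b(W)$-tiles contained in $W$. Replacing the packing in each $U(W)$ by these tiles gives an independent set $\bar I$, whose contours are exactly the contours of $I$ meeting $S$.

We call sets of the form $\bar I$ *clean*. For clean $J$, the sets with $\bar I=J$ are obtained by repacking the regions $U(W)$ independently. Write $\pi[J]$ for their total probability.

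**Lemma 3.** *There is a number $Z_S$ such that every clean $J$ satisfies*
$$t^{H(J)}e^{-Ct(H(J)+|S|)}\le Z_S\,\pi[J]\le t^{H(J)}.$$
*At most $C^{m+|S|}$ clean sets have $H=m$.*

*Proof.* We have $\pi[J]\propto t^{H(J)}\prod_W\Xi(U(W))$. Let $B$ be the set of $0$-tiles meeting $P$. Its complement is connected. The map $\rho$ translates the sets $U(W)$ to disjoint subsets of $B$, so the product is at most $\Xi(B)$.

The $0$-tiles within distance $10$ of $X$ form a connected set of size at most $C(H(J)+|S|)$ that reaches outside $B$. We can therefore remove them from $B$ one at a time, applying Lemma 2 each time. What remains splits into well-separated parts, one in each $W$, and each part is contained in the translate of $U(W)$. Hence $\Xi(B)\le e^{Ct(H(J)+|S|)}\prod_W\Xi(U(W))$.

For the count, the empty faces of $J$ and the faces touching $S$ form a connected set of at most $m+6|S|$ faces. The empty faces determine $J$ up to three choices. $\square$

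## 4 Bottlenecks and Pinched Contours

We need two standard topological facts. Both follow by considering the boundary of a small neighborhood of the contours (compare [6, Lemma 5]).

* If there is no fault line, there are bridges with winding vectors $n$ and $n\zeta$. By (F2) this forces $r=0$, and all bridges then have the same color.
* If fault lines exist and all have vertical winding vectors, there is a simple bridge with winding vector $i\sqrt3\,n$.

For $r=0$, let $A$ consist of the sets with no fault line whose bridges have color $0$. For $r\ne0$, let $A$ consist of the sets whose fault lines all have vertical winding vectors. Translations in the first case, and rotations by $\omega$ in the second, give three disjoint copies of $A$. Thus $\pi(A)\le1/3$. Since every non-contractible curve meets every grid, $I\in A$ if and only if $\bar I\in A$.

Call $I\in A$ *pinched* if some connected lift of a contour contains two points whose difference is within distance $2$ of $np$, where $p\in T$. Here we require $p\neq0$ if $r=0$, and $\operatorname{Re}p\ne0$ if $r\ne0$.

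Let $\mathcal C$ be the cylinder $\mathbb C/(i\sqrt3\,n\mathbb Z)$. It has $2n$ strips, and colors are well defined on it.

**Lemma 4.** *A move from $I\in A$ that leaves $A$ deletes a particle $v$. Moreover, $\bar I$ is pinched for every grid that misses the hexagon of $v$.*

*Proof.* An insertion creates no fault line and destroys no bridge. A deletion can leave $A$ only by creating a fault line of a kind forbidden in $A$.

Lift to the plane if $r=0$, and to $\mathcal C$ otherwise. The contours of $I$ lift to bounded sets, while the new fault line lifts to an unbounded curve. So some lifted contour touches two different lifts of the hexagon of $v$, which makes $I$ pinched. On the torus, this contour and the hexagon contain a non-contractible curve. The contour therefore meets the grid and survives in $\bar I$. $\square$

When $r\ne0$ we can *unroll* any $I\in A$. Lift a simple bridge to $\mathcal C$, and keep the configuration between this lift and the next one, its translate by $n\zeta$. The two curves have colors $b$ and $b+r$ for some $b$. Fill the cylinder with $b$-tiles on the left and $(b+r)$-tiles on the right. The result contains one copy of each contour of $I$. By (F1), the number of empty faces in each of its strips is congruent to $r$ modulo three.

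**Lemma 5.** *If $r\in\{0,1\}$ and $I$ is pinched, then $H(I)\ge4n-C$.*

*Proof.* Let $K$ and $p$ be the lifted contour and the vector in the definition.

Suppose $r=0$. The three integers $2\operatorname{Re}(\omega^jp)$ are congruent modulo three, sum to zero, and are not all zero. So one has absolute value at least $2$, and after a rotation $K$ spans at least $2n-4$ columns.

Fill each component $W$ of $\mathbb C\setminus K$ with $b(W)$-tiles, and let $b$ be the exterior color. By (F1), exactly one third of the empty faces in each strip lie in columns of color $b$. By (F3), each such column that crosses $K$ has at least two empty faces. Thus $|K|\ge3\cdot2\cdot(2n/3)-C$.

Now suppose $r=1$, and unroll $I$. By (F1), each strip has equally many empty faces, say $h$, in columns of color $b$ and in columns of color $b+1$. It has $h+1$ in the remaining columns. Therefore
$$H(I)=2n+3\sum_{\text{strips}}h,$$
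and we must show $\sum h\ge2n/3-C$.

Call a strip *thin* if $h=0$. If its single empty face is in column $s$, then its particles are exactly the vertices of color $b$ left of $s$ and those of color $b+1$ right of $s$. We may assume that a thin strip exists, since otherwise $\sum h\ge 2n$.

If $|2\operatorname{Re}p|\ge2$, then $K$ crosses $n-C$ columns on one side of $s$. Every third one has an occupied vertex in the thin strip, and hence two empty faces by (F3). This gives the bound.

If $|2\operatorname{Re}p|=1$, then $K$ contains points $x,y$ with columns $k_y\ge k_x+n-4$. Their heights are $n+O(1)$ strips apart in both directions around $\mathcal C$. If either of the two arcs between these heights has no thin strip, then $\sum h\ge n-C$. Otherwise choose a thin strip in each arc, with empty faces in columns $s_1\le s_2$. These strips separate $\mathcal C$ into two bands, one containing $x$ and one containing $y$.

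Within its band, $x$ is connected through $K$ to one of the two empty faces. Apart from $O(1)$ exceptions, a column of color $b$ lying right of $k_x$ and left of $s_1$ is therefore crossed by $K$ in this band. It is occupied in both thin strips, so it has two empty faces in the band. A column of color $b$ between $s_1$ and $s_2$ is occupied in exactly one of the thin strips, so it has at least one. Over this band,
$$\sum h\ge(s_1+s_2-2k_x)/3-C.$$
In the other band, the columns of color $b+1$ similarly give $\sum h\ge(2k_y-s_1-s_2)/3-C$. Adding the two bounds completes the proof. $\square$

When $r=2$, every strip of an unrolled set has at least two empty faces, so $H\ge4n$ throughout $A$. Here the bottleneck comes from counting.

**Lemma 6.** *Let $r=2$ and let $S$ be a grid of two lines. Then $A$ contains at least $4^n/n$ clean sets with $H=4n$. For some absolute $\varepsilon>0$, at most $4^ne^{-n/100}$ clean sets with $H\le(4+\varepsilon)n$ are pinched.*

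*Proof.* Take a walk $m_0,\dots,m_{2n}$ from $0$ to $0$ with steps $\pm3$. In row $y$ of $\mathcal C$, occupy the columns $m_y\pm(4+6j)$ for $j\ge0$. Each strip then has two empty faces. They form a rhombus whose long diagonal runs from column $m_y$ to column $m_{y+1}$.

The colors on the left and right are $2$ and $1$. So if $|m_y|\le n/4$ for all $y$, the translates of this wall by multiples of $n\zeta$ fit together into a clean set in $A$. Distinct walks give distinct sets, and there are $(1-o(1))\binom{2n}n\ge4^n/n$ such walks.

For the second claim, unroll a clean set in $A$ with $H=4n+3k$, where $k\le\varepsilon n$. Call a strip *light* if it has two empty faces, and *heavy* otherwise. There are at most $k$ heavy strips, with at most $5k$ empty faces in total.

Consider a row between two light strips, and consecutive particles on it at distance $d$. A neighboring row has $j\le\lfloor(d-1)/2\rfloor$ particles in this gap, leaving $2d-3-3j$ empty faces. Lightness forces $j$ to be maximal. The number of empty faces is then $1,0,2,1,3,2$ for $d=2,\dots,7$, and at least $3$ for larger $d$.

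For $d=2,3,5,7$ the placement is unique, and no two of the empty faces share an edge. For $d=4$ there are two placements, each leaving a rhombus with a tip at the midpoint of the gap. Hence the two strips either contain rhombi that meet tip to tip, or contain no rhombi and are mirror images.

Cut the light strips into runs at the heavy strips, or at one fixed place if $k=0$. The empty faces of a run form either one chain of rhombi or two vertical chains. Each rhombus has a sign, recording the direction of its long diagonal. Call these chains, and the individual empty faces of heavy strips, *pieces*. There are $O(k+1)$ pieces, and different pieces touch only at their ends.

The contours on the torus are determined by the signs and the following data:

* the set of heavy strips and the type of each run;
* for each contour, one face touching $S$ and the strip of $\mathcal C$ containing its copy;
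* a depth-first search through the pieces of each contour, at $O(1)$ bits per piece.

These data have at most $e^{\delta n}$ values, where $\delta\to0$ as $\varepsilon\to0$.

If the set is pinched, some contour spans $n-4$ columns, so the widths of the pieces sum to at least $n-4$. We can therefore select an interval in each chain of rhombi, and a multiplier $\pm1$ for each interval, so that the resulting sum of signs is at least $n/3-O(k+1)\ge n/4$. There are at most $e^{\delta' n}$ selections, with $\delta'\to0$ as $\varepsilon\to0$. There are at most $2n$ signs, so Hoeffding's inequality leaves at most $4^ne^{-n/64}$ sign vectors for each selection. Taking $\varepsilon$ small proves the claim. $\square$

*Proof of Theorem 2 and the lower bounds in Theorems 1 and 3.* For each vertex $v$, choose a grid of two lines missing its hexagon. Lemmas 3 and 4 give
$$\frac{\pi(I\in A,\ I\setminus\{v\}\notin A)}{\pi(A)}\le e^{Ctn}\,\frac{\sum_{J\text{ clean, pinched}}t^{H(J)}}{\sum_{J\in A\text{ clean},\ H(J)\le4n}t^{H(J)}}.\tag{3}$$

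For $r\in\{0,1\}$, the set $A$ contains a clean set $J_0$ with $H=2rn$. When $r=0$ it is the color class $0$. When $r=1$ it occupies the columns $0,3,\dots,n-4$ modulo $n$. By Lemmas 3 and 5, the numerator in (3) is at most $e^{Cn}t^{4n-C}$. Summing over $v$ and using (1) gives
$$\tau\ge e^{-Cn}\lambda^{(2-r)n/3-C}.$$
Also, a path from $J_0$ to one of its symmetric copies outside $A$ must reach $H\ge4n-C$. So $\Gamma_n\ge(2-r)n/3-C$.

For $r=2$, Lemmas 3 and 6 bound (3) by
$$e^{Ctn}\,n4^{-n}\Big(4^ne^{-n/100}+\sum_{m>(4+\varepsilon)n}C^{m+2n}t^{m-4n}\Big).$$
For small $t$ the last sum is at most $1$. Summing over $v$ and using (1) proves Theorem 2. The other lower bounds are immediate when $r=2$. $\square$

## 5 Untangling Networks of Walls

We now prove the upper bound in Theorem 3. The first lemma lets us move cheaply between sets that differ in few places. This will allow us to work with walls in the continuum.

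**Lemma 7.** *If $I$ and $I'$ differ in $m$ vertices, they are joined by single-vertex moves along which $H\le\max(H(I),H(I'))+C\sqrt m$.*

*Proof.* Let $\Delta$ be the symmetric difference. In each of the directions $1$ and $\zeta$, divide the lines into consecutive groups of between $\lceil\sqrt m\rceil$ and $2\lceil\sqrt m\rceil$. From each group take the line with the fewest vertices of $\Delta$. The resulting grid contains $O(\sqrt m)$ vertices of $\Delta$, which we delete from both sets.

List the rest of $\Delta$ cell by cell, and row by row within each cell. Neighbors are then at most $w=O(\sqrt m)$ places apart. By symmetry assume $|I'|\ge|I|$. Rotate the list cyclically so that every initial segment contains at least as many vertices of $I'$ as of $I$.

Delete the vertices of $I$ in the first and last $w$ places. Then run through the list, inserting the vertices of $I'$ and keeping the deletions $w$ places ahead. The set stays independent, and its size stays above $|I|-O(w)$. $\square$

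### 5.1 Patterns

A *pattern* is a measurable function $u:\mathbb C\to\mathbb Z_3$ such that
$$u(z+p)=u(z)+r\,c(p)\qquad(p\in T).\tag{4}$$
The distance $d(u,u')$ is the area of $\{u\ne u'\}$ in $\mathbb C/T$.

An independent set $I$ defines a pattern $u_I$. Its value at $z$ is the color of the hexagon covering $nz$. If $nz$ lies in an empty face, we use the column of that face modulo three. Each face around a particle of $I\setminus I'$ is, in $I'$, either empty or covered in a different color. Hence
$$|I\triangle I'|\le Cn^2d(u_I,u_{I'})+H(I)+H(I').\tag{5}$$

Put $a_j=i\omega^j/\sqrt3$ for $j=0,1,2$, and define
$$N(z)=\min\Big\{\sum_j s_j:\ z=\sum_j s_ja_j,\ s_j\ge0\Big\}=\max_j\big(-2\sqrt3\operatorname{Im}(\omega^{-j}z)\big).$$
This function is convex and positively homogeneous. Since $a_0+a_1+a_2=0$, it satisfies $N(-z)\le2N(z)$.

A pattern is *polygonal* if it is locally constant off finitely many segments of $\mathbb C/T$. The segments across which it jumps are its *walls*. Orient each wall so that the value on its right is one more than the value on its left. The *cost* $E(u)$ is the sum of $N$ over the wall vectors. For a pattern of locally bounded variation, $E(u)$ is the integral of $N$ of the oriented unit tangent over the jump set in $\mathbb C/T$.

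We use BV compactness and the formula for the jump part of a derivative [1], together with the following result.

**Theorem 4** (Braides, Conti and Garroni [4]). *Let $u$ be a BV function with values in a finite set, defined on a bounded planar Lipschitz domain. Let $\psi\ge0$ be continuous, with $\psi(a,b,\nu)=\psi(b,a,-\nu)$. There are functions $u_k\to u$ in $L^1$, with values in the same set and with polygonal jump sets, whose energies $\int\psi(u_k^+,u_k^-,\nu)$ over their jump sets converge to that of $u$.*

**Lemma 8.** *Let $n\to\infty$ with $r$ fixed.*

*(i) Suppose $H(I_n)/n\to h<\infty$. Along a subsequence, $u_{I_n}$ converges to a pattern $u$. For every $\eta>0$ there is a polygonal $u'$ with $d(u,u')<\eta$ and $\frac23E(u')\le h+\eta$.*

*(ii) If $u$ is polygonal and $\eta>0$, then for all large $n$ there is an independent set $I$ with $d(u_I,u)<\eta$ and $H(I)\le(\frac23E(u)+\eta)n$.*

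*Proof.* (i) By (F2), $u_{I_n}$ jumps only on edges of empty faces, so its jump set has bounded length. Let $\mu_n$ put mass $1/n$ on each rescaled empty face. Along a subsequence, $u_{I_n}$ converges to a BV pattern $u$, and $\mu_n$ converges weakly to a measure $\mu$ of mass $h$ per period.

For $b\in\mathbb Z_3$, let $g_b(a)\in\{0,1,2\}$ be the residue of $a-b$. By (F1), on the covered faces of a strip, $u_{I_n}$ agrees with a step function that rises by one modulo three at the axis of each empty face. These step functions also converge to $u$. Each axis has rescaled length $\sqrt3/(2n)$, and $g_b$ rises by at most one across it. In the limit,
$$\partial_xg_b(u)\le\tfrac{\sqrt3}2\,\mu.$$

At a jump with oriented unit tangent $\xi$, the normal pointing to the right has horizontal component $\operatorname{Im}\xi$. Take $b$ to be the value on the right, so that $g_b$ drops by two. It follows that $\mu$ has density at least $-\frac4{\sqrt3}\operatorname{Im}\xi$ with respect to length on the jump set. Rotating by $\omega$ and $\omega^2$ gives two more bounds, and the maximum of the three is $\frac23N(\xi)$. Hence $\frac23E(u)\le h$.

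Let $P_1$ be a fundamental rhombus of $T$, and apply Theorem 4 on $qP_1$ for a large integer $q$. Choose $x$ uniformly in $(q-1)P_1$, restrict $u_k$ to $P_1+x$, and extend it by (4). Walls arise on the seam only where $u_k\neq u$ on one of the identified sides, so their expected length tends to zero. The expected cost is therefore at most $q^2E(u)/(q-1)^2+o(1)$ as $k\to\infty$. The distance to $u$ tends to zero uniformly in $x$. Suitable $q$, $k$ and $x$ give $u'$.

(ii) Keep a short piece at each end of each wall. Replace the rest by a fine zigzag in at most two of the directions $a_j$, with the same cost. Call the new pattern $u'$, and occupy $z\in T$ whenever $c(z)=u'(z/n)$. By (4) this set is periodic.

Along a segment in direction $a_0$, the last occupied column on the left and the first on the right differ by $1$ or $4$. If they differ by $1$, vacate the left one along the segment. This leaves one empty face per strip, and the vector $na_0$ crosses $2n/3$ strips. Treat $a_1$ and $a_2$ by rotation.

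Finally, delete all particles within a bounded distance of the short pieces and the corners. The resulting set is independent. These deletions cost at most $\eta n$ empty faces if the pieces are short enough. $\square$

### 5.2 Deforming patterns

The following patterns are called *standard*.

* For $r=0$: the constants, of cost $0$.
* For $r=1$: the translates of $\lfloor2\operatorname{Re}(\omega^{-j}z)\rfloor$. Each has a single closed wall, with vector $3a_j$ and cost $3$.
* For $r=2$: the translates of $z\mapsto-c(\text{the point of }T\text{ nearest }z)$. The walls form a honeycomb with edge vectors $a_0,a_1,a_2$ and cost $3$.

When $r\ne0$, adding a constant to a pattern amounts to a translation, by (4).

**Lemma 9.** *Every polygonal pattern $u$ is joined to a standard pattern by a continuous path of polygonal patterns of cost at most $E(u)$.*

*Proof.* A *network* is a finite directed multigraph in which in-degree and out-degree agree modulo three at each vertex. Each vertex has a position in $\mathbb C/T$, and each edge has a vector leading from its tail to its head. Edges may cross or overlap. The cost is the sum of $N$ over the edge vectors.

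A network *draws* a pattern if crossing an edge from left to right adds one to the pattern, with overlapping edges counted separately. Since $N(-z)\le2N(z)$, a pattern costs no more than a network that draws it. We start from the walls of $u$ and use two operations.

*Rewiring* subdivides edges, merges or splits vertices at the same position, or adds or removes edges of length zero, while preserving the degree condition. It changes neither the cost nor the pattern.

A *motion* moves each vertex at constant velocity and carries the edges along. The value of the pattern at a point changes by $\pm1$ whenever an edge sweeps over it. The tracks of the vertices create no walls, by the degree condition. We thus obtain a continuous path of patterns drawn by the moving network. The cost of the network is convex in time, so a motion is allowed whenever its final cost is at most its initial cost.

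*Step 1: reduction to three edges.* Split the vertices into sources of degree three, sinks of degree three, and vertices with one incoming and one outgoing edge. A vertex of the last kind can be moved onto its predecessor and removed, by subadditivity of $N$, unless it carries an isolated loop. An isolated loop can be translated to a source, spliced into one of its edges, and straightened in the same way. If there is no source, first add a source and a sink joined by three edges of length zero.

We obtain a cubic bipartite network with $m\ge1$ sources and $m$ sinks. Suppose $m\ge2$. It is enough to bring a source and a sink to the same position, since merging them and repeating the above lowers $m$. If the network is disconnected, we do this by translating a component. So assume it is connected and has no edge of length zero.

If $m\ge3$, consider the velocities that keep every edge parallel to itself. They satisfy $3m$ linear equations in $4m$ unknowns, so they form a space of dimension at least three. Only the translations, a space of dimension two, leave all edge lengths unchanged. Choose any other solution. The cost changes linearly, and we choose the sign of the velocity so that it does not increase. Some edge then shrinks, and we continue until the first edge vanishes.

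If $m=2$, there are double edges $x_1\to y_1$ and $x_2\to y_2$. There are also single edges $x_1\to y_2$ and $x_2\to y_1$, with vectors $z$ and $z'$. Translate $x_1$ and $y_1$ by $z$. The single edges acquire vectors $0$ and $z+z'$, so the cost does not increase.

*Step 2: reduction to unit steps.* Now $m=1$, and the three edge vectors $z_0,z_1,z_2$ are congruent modulo $T$. The vectors $a_j$ generate a triangular lattice $L$, and
$$T=\Big\{\sum_j s_ja_j:\ s_j\in\mathbb Z,\ \sum_j s_j\equiv0 \pmod 3\Big\}\subset L.$$
The function $x\mapsto\sum_kN(z_k+x)$ is affine on each triangle of $L-z_0$, so it attains its minimum at a vertex of that lattice. Move the sink accordingly. All three vectors now lie in $L$. Subdivide the edges and move them, at no cost, into paths of *steps* $a_j$.

The vertices now occupy at most three positions of $\mathbb C/T$. Index these by $k\in\mathbb Z_3$ so that every step leads from a position $k$ to $k+1$. A step is determined by its starting position and its direction. Let $R_k$ count the steps starting at $k$, and let $V_j$ count the steps in direction $a_j$.

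The $R_k$ are congruent modulo three by the degree condition. So are the $V_j$. Indeed, a generic closed vertical line crosses each step $a_1$ and each step $a_2$ once, in opposite senses. Since $c(i\sqrt3)=0$, (4) gives $V_1\equiv V_2$, and rotation gives the rest.

Two steps with different starting positions can be made consecutive by rewiring. Moving their common vertex then exchanges their directions at no cost. So we may permute directions among the steps freely, and only the triples $R$ and $V$ matter. We have three further moves.

* **(a)** If $R_k\ge3$ and $V_j\ge3$, make three steps identical and delete them. The deletion does not change the pattern.
* **(b)** If all six entries are positive, form a triangle $a_0,a_1,a_2$ and shrink it to a point.
* **(c)** If $R_k\ge2$ and $V_j\ge2$, make two steps identical, and replace them by one reversed edge $-a_j$. Then bend this edge into the other two directions. The cost is unchanged. The entries $R_k$ and $V_j$ drop by two, and the other four rise by one.

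*Step 3: reduction to a standard pattern.* The number of steps is a multiple of three. If it is at least nine, (a) applies.

If it is six, each of $R$ and $V$ is a permutation of $(2,2,2)$, $(4,1,1)$, $(3,3,0)$ or $(6,0,0)$. If neither is $(2,2,2)$, use (a). If neither has a zero, use (b). Otherwise one is $(2,2,2)$ and the other has a zero. Then (c) turns them into permutations of $(3,3,0)$ and $(4,1,1)$, and (a) applies.

If there are three steps, each triple is $(1,1,1)$ or a permutation of $(3,0,0)$. When they are of the same kind, (a) or (b) removes everything. When only $R$ is $(1,1,1)$, the network is a straight loop $3a_j$. When only $V$ is $(1,1,1)$, it is the honeycomb.

A network determines its pattern up to a constant, and so determines $r$. The empty network, the loop and the honeycomb therefore occur for $r=0$, $1$ and $2$, respectively. $\square$

**Lemma 10.** *Any two polygonal patterns $u,u'$ are joined by a continuous path of polygonal patterns of cost at most $\max(E(u),E(u'))+3(2-r)$.*

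*Proof.* By Lemma 9 it suffices to treat standard patterns. For $r=2$ they are all translates of one another.

For $r=0$, grow a horizontal band of the new value until it covers the torus. Its cost is $N(1)+N(-1)=6$.

For $r=1$, start from the loop $3a_j$ and grow a triangle by reversing (b). Then apply (c) with $k=0$ and this $j$. The cost never exceeds $6$, and we arrive at $R=(0,3,3)$ and $V=(2,2,2)$, whatever $j$ was. Combined with translations, these paths and their reversals connect all standard patterns. $\square$

*Proof of the upper bound in Theorem 3.* Fix $\varepsilon>0$, and take a grid with spacings between $\varepsilon n/2$ and $\varepsilon n$. In one cell after another, replace the particles in the interior by a largest set compatible with the rest. No replacement increases $H$, and by Lemma 7 the temporary increase is at most $C\varepsilon n$. Afterwards each cell has $O(\varepsilon n)$ empty faces, by comparison with a single color class. So it suffices to connect sets with $H\le Cn/\varepsilon$.

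We claim that for large $n$ any two such sets $I,I'$ are joined by a path with
$$H\le\max(H(I),H(I'))+(2(2-r)+\varepsilon)n.$$
Otherwise take a sequence of counterexamples with $r$ fixed. Pass to a subsequence on which $H(I)/n\to h$, $H(I')/n\to h'$, and Lemma 8(i) applies to both sets.

Given $\eta>0$, join the two polygonal approximations by Lemma 10. Choose finitely many patterns along this path, with consecutive ones within distance $\eta$. Lemma 8(ii) turns them into independent sets with
$$H\le\big(\max(h,h')+2(2-r)+2\eta\big)n.$$
By (5) and Lemma 7, we can connect $I$ to $I'$ through these sets with a further increase of at most $C\sqrt\eta\,n$. For small $\eta$ and large $n$ this is a contradiction.

Since $\varepsilon$ was arbitrary and one particle covers six faces, $\Gamma_n\le(2-r)n/3+o(n)$. $\square$

## 6 From Barriers to Mixing Times

It remains to show that entropy cannot slow the chain much beyond its largest energy barrier.

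**Lemma 11.** *For $\lambda\ge\lambda_0$ and $n\ge n_0(\lambda)$, we have $\tau\le\lambda^{\Gamma_n}e^{Cn\sqrt{\log\lambda}}$.*

*Proof.* Let $\ell=\lceil n/\sqrt{\log\lambda}\rceil$, and define clean sets using a grid $S$ with spacings between $\ell/2$ and $\ell$. Fix a function $f$, and write $\bar f(J)=\mathbb E[f\mid\bar I=J]$.

*Step 1: inside the cells.* The hard-core measure on any subset of a cell satisfies $\operatorname{Var}\le M\mathcal E$, where $M=\lambda^{C\ell}$. This is the standard canonical path bound (compare [2]). Order the vertices row by row, and pass from one configuration to another by moving a vacant window of $O(\ell)$ vertices along the order. The current configuration and the complementary one determine the endpoints up to $O(\ell)$ bits. Together they have only $O(\ell)$ fewer particles than the endpoints.

Given $\bar I$, the measure $\pi$ is a product of such measures. Tensorization of variance gives
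$$\mathbb E\operatorname{Var}(f\mid\bar I)\le M\mathcal E(f).\tag{6}$$

*Step 2: neighboring clean sets.* Suppose $I'=I\cup\{v\}$, and $J=\bar I$ differs from $J'=\bar{I'}$. Then the hexagon of $v$ lies in a contour of $I$ meeting $S$. Hence inserting $v$ maps all of $\{I'':\bar{I''}=J\}$ injectively into $\{I'':\bar{I''}=J'\}$, and multiplies weights by $\lambda$. Write
$$\bar f(J)-\bar f(J')=\mathbb E\big[f(I)-f(I\cup\{v\})\mid\bar I=J\big]+\mathbb E\big[f(I\cup\{v\})-\bar f(J')\mid\bar I=J\big].$$
The Cauchy–Schwarz inequality and (6) give
$$\min(\pi[J],\pi[J'])\,(\bar f(J)-\bar f(J'))^2\le4M\mathcal E(f).\tag{7}$$

*Step 3: crowded cells.* Call a cell $Q$ *crowded* if more than $\kappa\ell$ of its empty faces are connected to $\partial Q$ through empty faces of $Q$. We claim that, for a large absolute constant $\kappa$, this has probability at most $e^{-\ell}$ given any configuration outside the interior of $Q$.

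The conditional probability depends only on the configuration on $\partial Q$. We may therefore compute it in the tripartite torus $\Lambda_{3\ell}$. There, apply Lemma 3 to the four lines bounding $Q$, and compare with a clean set having $H=0$. This shows that $Q$ is crowded with unconditional probability at most $t^{\kappa\ell/2}$. Any prescribed configuration on $\partial Q$ has probability at least $\lambda^{-C\ell}$, because it can be imposed by changing a fixed set of $O(\ell)$ vertices. The claim follows.

Let $m_0$ be $\kappa\ell$ times the number of cells, so that $m_0=\Theta(n^2/\ell)$. Let $G$ be the event $H(\bar I)\le m_0$. Outside $G$ some cell is crowded, so $\pi(G)\ge1/2$ for large $n$.

Put $g=f-\mathbb E[f\mid G]$, and let $\operatorname{Var}_Q$ denote variance given the configuration outside the interior of $Q$. Splitting $g$ into its conditional mean and the remainder gives
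$$\mathbb E[g^2\mathbf 1_{Q\text{ crowded}}]\le2\,\mathbb E\operatorname{Var}_Qf+2e^{-\ell}\,\mathbb Eg^2.$$
Summing over cells, we obtain for large $n$
$$\mathbb E[g^2\mathbf 1_{G^c}]\le2M\mathcal E(f)+\tfrac12\mathbb Eg^2.\tag{8}$$

*Step 4: the remaining clean sets.* Let $J,J'$ be clean, with $H\le m_0$. Join them by a path on which $H\le\max(H(J),H(J'))+6\Gamma_n$. Replace each set $I$ on the path by $\bar I$, which does not increase $H$, and erase loops.

Since $\Gamma_n=O(n)$, Lemma 3 shows that the new path has at most $e^{Cm_0}$ states. It also shows that each state $J''$ on the path satisfies
$$\pi[J'']\ge\lambda^{-\Gamma_n}e^{-Cm_0}\min(\pi[J],\pi[J']).$$
Apply (7) along the path, and sum over the at most $e^{Cm_0}$ pairs $J,J'$. This gives
$$\sum_{J,J'}\pi[J]\pi[J']\,(\bar f(J)-\bar f(J'))^2\le\lambda^{\Gamma_n}e^{Cm_0}M\mathcal E(f).$$

By (6) and $\pi(G)\ge1/2$, a bound of the same form holds for $\mathbb E[g^2\mathbf 1_G]$. Adding (8), we conclude that
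$$\operatorname{Var}f\le\mathbb Eg^2\le\lambda^{\Gamma_n}\exp\big(C(n^2/\ell+\ell\log\lambda)\big)\,\mathcal E(f).$$
The lemma follows from (2) and the choice of $\ell$. $\square$

Lemma 11 and Theorem 3 give the upper bound in Theorem 1, completing its proof.

## 7 Conclusions

At large fugacity, forcing a fault line makes the local chain exponentially faster, and the gain depends on the residue of the side length. The leading exponent is halved when $n\equiv1\pmod3$ and vanishes when $n\equiv2\pmod3$. In the latter case an entropic bottleneck remains.

Several questions are open. We expect that the factor $e^{Cn\sqrt{\log\lambda}}$ can be replaced by $e^{Cn}$. For $r=2$ this would make the exponential rate bounded as $\lambda\to\infty$. Our compactness argument gives no explicit error term in Theorem 3, and we do not know whether $\Gamma_n$ is bounded when $r=2$. Finally, the trap in Theorem 2 has about twice the cost of the honeycomb, so the chain may mix much faster from a honeycomb start than from the worst one.
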